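# Coded Data Rebalancing for Decentralized Databases with Unequal Storage Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a node leaves a database that keeps $r$ copies of every bit, coded broadcasts can restore the lost copies using only a fraction $1/(r-1)$ of their size. This is known when all nodes store the same amount. We consider nodes of unequal capacities, whose expected storage must be exactly proportional to capacity. We construct random placements for which, asymptotically in the file size, every single node removal has the optimal load $1/(r-1)$ and every single node addition has the optimal load $1$, through any sequence of such events. This holds if at least $r$ nodes always share the largest capacity. It also holds, for otherwise arbitrary capacities, if every node's share always stays below a fraction $\theta_r$ of the file, where $\theta_r$ is bounded away from zero and tends to $1/2$. Some such condition is needed: with any fixed fraction above $12/13$ and large $r$, there are clusters on which no replicated database can sustain the load $1/(r-1)$. Below $\theta_r$ we also treat general data skew. For any two capacity profiles, we determine within an absolute constant factor the least communication that turns our placement for one into our placement for the other.

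## I. Introduction

A replicated database must move data whenever a node fails, joins, or holds more or less than its share. Krishnan, Lalitha and Natarajan [2] showed that, on a broadcast link, coding reduces the traffic after a node removal by a factor $r-1$, where $r$ is the replication factor. They also showed that no larger factor is possible. Sushena Sree and Krishnan [1] obtained the same gain without a central design, by placing each bit on a uniformly random set of $r$ nodes.

Both results rely on symmetry among the nodes, and both correct only the skew caused by one node leaving or joining. Storage clusters, however, mix devices of different sizes. An XOR is as long as its longest packet, so it wastes bandwidth when its receivers need different amounts. Tuning a placement to one failure does not solve this. The same placement must serve every possible failure, and the repaired database must be equally well prepared for the next one.

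We show that unequal capacities cost nothing under either of two conditions. All loads below are asymptotic in the file size.

1. *Removal and addition* (Theorems 1 and 2). Suppose that at least $r$ nodes always share the largest capacity, or that every share always stays below $\theta_r=1/(2+O(\sqrt{\ln r/r}))$. Then exact proportionality, removal load $1/(r-1)$ and addition load $1$ can be maintained indefinitely. No replica moves except those of the node that leaves or joins. Equal capacities give the theorems of [1].
2. *General skew* (Theorem 3). Let the shares change from $x$ to $x'$, both below $\theta_r$, with all nodes online. The least communication between the two placements is within a constant factor of an explicit quantity: the largest total growth of a fractional set of nodes whose new storage adds up to at most one file.
3. *A limit on the capacities* (Theorem 4). For large $r$, the fraction $\theta_r$ cannot be replaced by a constant above $12/13$, even with a central design and arbitrary broadcast codes. This obstruction concerns exact optimality. If all shares are below any fixed $\theta<1$, our imbalance and excess load are exponentially small in $r$.

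The placement draws one replica in proportion to capacity and the other $r-1$ by priority sampling. The biases of these two steps cancel. The remaining asymmetry among receivers is absorbed by letting senders transmit unequal amounts.

Section II gives the model and the placement. Sections III, IV and V treat node removal, node addition and general skew. Section VI proves the limit on the capacities. The appendices contain the converse and two technical proofs.

*Related work:* The coded rebalancing schemes of [1], [2] and the cyclic schemes of [3] assume equal storage. Our converse uses the induction of [4], as do [1] and [2]. Its first inequality is the data exchange bound of [5], and we add a necessary condition for equality. Unequal transmissions within a multicast group also occur in caching with unequal caches [6].

Uncoded replica placement on unequal devices is studied in [7], [8]. In particular, SPREAD [8] achieves proportionality within $1\pm\epsilon$ with near-minimal movement. Correlated sampling on the hypersimplex gives exact shares with movement bounded by a multiple of the minimum [9]; see also [10]. These methods cover all feasible shares, whereas our conditions allow exact shares, exactly minimal movement and the full coding gain together. Chao's sampling plan [11] maintains proportionality under additions. Priority sampling is due to Ohlsson [12] and Duffield, Lund and Thorup [13]. Treating the first draw differently to obtain exact inclusion probabilities is a classical idea, used for instance by Sampford [14].

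*Notations and Terminology:* Throughout, $r\ge2$ and $s=r-1$. We write $B\cup k$ and $B\setminus k$ for adding and deleting an element, $c(B)=\sum_{i\in B}c_i$, and $y^+=\max(y,0)$. The expectation of $Y$ restricted to an event $E$ is $\mathbb E[Y;E]$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

## II. System Model

A file of $F$ independent uniform bits is stored on a set $V$ of $K$ nodes that share a noiseless broadcast link. Node $i$ has capacity $c_i>0$, and an absent node has capacity $0$. Put $C=c(V)$ and $c_{\max}=\max_i c_i$. The *share* of node $i$ is $x_i=rc_i/C$.

**Definition 1.** A *decentralized database with law $\mu$* stores each bit on an $r$-subset of $V$ drawn independently from $\mu$. A database is *proportional* if each node $i$ stores $x_iF$ bits in expectation.

**Definition 2.** A capacity vector is *anchored* if at least $r$ nodes have capacity $c_{\max}$. The set $\mathcal C_n$ consists of the vectors with $c_{\max}<C/n$, that is, with all shares below $r/n$.

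The set $\mathcal C_n$ is a convex cone, open relative to the nonnegative orthant.

We place a bit as follows. Each node $i$ draws an independent *score* $Z_i$, uniform on $[0,1/c_i]$, with distribution function $G_i(t)=\min(1,c_it)$. Let $\operatorname{low}(B)$ be the $s$ nodes of $B$ with the lowest scores. Independently, a *primary* node $I$ is drawn from a distribution $u$. The bit is stored on
$$N=\operatorname{low}(V\setminus I)\cup I .$$
The *plain placement* takes $u_i=c_i/C$. Put $\epsilon_n=\exp(-(n-r-1)^2/(2n))$.

**Lemma 1.** Under the plain placement, $\mathbb P(j\in N)=(r-e_j)c_j/C$, where $\sum_jc_je_j=0$. If $c$ is anchored, then every $e_j=0$, so the database is proportional. If $c\in\mathcal C_n$ with $n\ge r+2$, then $e_j=O(n^3\epsilon_n)$.

*Proof.* Let $\tau_{ij}$ be the $s$-th lowest score in $V\setminus\{i,j\}$, or $\infty$ if there is none. Then
$$Q_{ij}:=\mathbb P(j\in\operatorname{low}(V\setminus i))=\mathbb E\,G_j(\tau_{ij}).$$
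We have $C\,\mathbb P(j\in N)=c_j+\sum_{i\ne j}c_iQ_{ij}$ and $\sum_{i\ne j}Q_{ji}=s$. The formula therefore holds with $c_je_j=\sum_{i\ne j}(c_jQ_{ji}-c_iQ_{ij})$, and these numbers sum to zero. Explicitly,
$$e_j=\sum_{i\ne j}\mathbb E\big[G_i(\tau_{ij})-c_i\min(\tau_{ij},1/c_j)\big].\tag{1}$$
The bracket has absolute value at most $c_i\tau_{ij}$. It vanishes if $c_i=c_j$ or $\tau_{ij}\le1/c_{\max}$.

If $c$ is anchored and $c_i\ne c_j$, then $V\setminus\{i,j\}$ contains $s$ nodes of capacity $c_{\max}$. Hence $\tau_{ij}\le1/c_{\max}$, and $e_j=0$.

If $c\in\mathcal C_n$, scale so that $C=1$, and let $\beta_j$ be the $r$-th lowest score in $V\setminus j$. Since $\tau_{ij}\le\beta_j$, we get $|e_j|\le\mathbb E[\beta_j;\beta_j>n]$. Appendix B bounds this by $O(n^3\epsilon_n)$. ∎

The error can be removed by adjusting $u$. Set
$$n_r=2r+\gamma\sqrt{r\ln r},\qquad \theta_r=\frac r{n_r},\qquad \Delta=\exp\Big(-\frac{(n_r-2r)^2}{2n_r}\Big),$$
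where $\gamma$ is a large absolute constant. We choose it so that $n_r\ge2r+4$ and $n_r^{12}\Delta$ is below a sufficiently small absolute constant, for every $r\ge2$. To see that this is possible, put $d=n_r-2r\ge\gamma$. If $d\le2r$, then $n_r\le4r$ and $\Delta\le r^{-\gamma^2/8}$. Otherwise $n_r\le2d$ and $\Delta\le e^{-d/4}$.

**Lemma 2.** Let $n=n_r$. For each $c\in\mathcal C_n$ there is a primary distribution $u_j=c_jv_j$, unchanged by scaling $c$, that makes the database proportional. If $c_k$ alone varies over a closed interval in $\mathcal C_n$, possibly including $0$, then each $v_j$ with $j\ne k$ is Lipschitz, and almost everywhere
$$v_j=\frac{1+O(n^9\Delta)}C,\qquad -\frac{\partial v_j}{\partial c_k}=\frac{1+O(n^9\Delta)}{C^2}.\tag{2}$$

The proof is in Appendix C. We call this the *calibrated placement*.

A *rebalancing scheme* is a sequence of broadcasts, each a function of the sender's storage and the earlier broadcasts. Every node must decode its new contents from its old contents and the broadcasts. The placements, senders and lengths may be random, but they are independent of the file and known to all nodes. As in [1], this bookkeeping is not charged.

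### A. Node Removal

A node $k$ disappears and sends nothing. The survivors must restore $r$ copies of every bit. The load is the expected number of broadcast bits divided by the expected storage of $k$.

### B. Node Addition

An empty node $k$ joins. The load is the expected number of broadcast bits divided by the expected new storage of $k$.

### C. General Data Skew

The capacities change from $c$ to $c'$ in any number of coordinates, with $c,c'\in\mathcal C_{n_r}$. New nodes start empty, and retiring nodes stay online until rebalancing ends. Let $L^*(c,c')$ be the infimum of the asymptotic expected number of broadcast bits per file bit, over all schemes that turn the calibrated placement for $c$ into that for $c'$. A scheme may couple the two placements in any way.

## III. Coded Data Rebalancing for Node Removal

Fix a node $k$ and put $V'=V\setminus k$. We first describe the movements of data that admit the full coding gain. We then show that our placements produce such movements.

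### A. The transmission scheme

A *flow* assigns a number $f(T,j)\ge0$ to each $r$-subset $T$ of $V'$ and each $j\in T$. This is the fraction of the file that moves from $(T\setminus j)\cup k$ to $T$. Write $f(T)=\sum_jf(T,j)$ and $|f|=\sum_Tf(T)$. The flow *carries $\mu$ to $\mu'$* if
$$\mu'(T)=\mu(T)+f(T),\qquad \mu'(R\cup k)=\mu(R\cup k)-\sum_{j\in V'\setminus R}f(R\cup j,j)$$
for all $r$-subsets $T$ and $s$-subsets $R$ of $V'$. It is *codable* if
$$\sigma(T,\ell):=f(T)/s-f(T,\ell)\ge0\quad\text{for all }T\text{ and }\ell\in T.$$
These numbers satisfy
$$\sum_{\ell\in T\setminus j}\sigma(T,\ell)=f(T,j),\qquad\sum_{\ell\in T}\sigma(T,\ell)=f(T)/s.\tag{3}$$

**Algorithm 1** (transmission for a codable flow)

1. Each bit stored on $R\cup k$ independently picks at most one pair $(j,\ell)$ with $j\in V'\setminus R$ and $\ell\in R$. It picks $(j,\ell)$ with probability $\sigma(R\cup j,\ell)/\mu(R\cup k)$, and then joins the packet $W^\ell_{R\cup j,\,j}$.
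2. For every $T$ and $\ell\in T$, node $\ell$ broadcasts $\bigoplus_{j\in T\setminus\ell}W^\ell_{T,j}$, padding shorter packets with zeros.
3. Node $j$ decodes and stores each $W^\ell_{T,j}$. Node $k$, if still present, deletes these packets.

**Lemma 3.** Let a codable flow $f$ carry $\mu$ to $\mu'$. Algorithm 1 turns a decentralized database with law $\mu$ into one with law $\mu'$. It broadcasts at most $F|f|/s+O_K(\sqrt F)$ bits in expectation.

*Proof.* By (3) and $\mu'\ge0$, the probabilities in step 1 sum to at most one. By (3) again, the bits move independently according to $f$.

The packet $W^\ell_{T,j}$ is held by every node of $T\setminus j$. So $\ell$ can form its XOR, and each receiver can cancel all packets but its own.

Each packet in this XOR has a binomial length with parameters $F$ and $\sigma=\sigma(T,\ell)$. The largest of $s$ deviations from the mean is at most the square root of the sum of their squares. Hence the XOR has expected length at most $F\sigma+\sqrt{sF\sigma}$. Sum over $T$ and $\ell$ using (3). ∎

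### B. The flow of the placement

Fix the capacities on $V'$, with total $C'$, and let $a=c_k$ vary. Write $\mu_a$ for the law and $u_i=c_iv_i(a)$ for the primary probabilities. Put $d_i(a)=v_i(0)-v_i(a)$ for $i\in V'$. This is nonnegative for the plain placement and, by (2), for the calibrated one.

Fix $T$. For distinct $i,j\in T$, define the measure
$$\omega_{ij}(dt)=c_i\,\mathbb P\Big(\operatorname{low}(V'\setminus i)=T\setminus i,\ \ Z_j=\max_{m\in T\setminus i}Z_m\in dt\Big).$$
With $\Pi(t)=\prod_{m\in V'\setminus T}(1-G_m(t))$, its density is
$$c_ic_j\,\mathbf 1_{\{c_jt<1\}}\,\Pi(t)\prod_{m\in T\setminus\{i,j\}}G_m(t).$$
Therefore
$$\omega_{ij}(dt)\le\omega(dt):=\Big(\prod_{m\in T}c_m\Big)t^{r-2}\,\Pi(t)\,dt,\quad\text{with equality for }t<1/c_{\max}.\tag{4}$$
The measure $\omega$ does not depend on $i$ or $j$. This symmetry takes the place of equal capacities.

**Lemma 4.** The following flow carries $\mu_a$ to $\mu_0$:
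$$\phi_a(T,j)=\sum_{i\in T\setminus j}\int\big(v_i(a)G_k+d_i(a)G_i\big)\,d\omega_{ij}+d_j(a)\sum_{\ell\in T\setminus j}\int(1-G_j)\,d\omega_{j\ell}.\tag{5}$$

*Proof.* Place a bit on $V'$. Let $T$ be its set of nodes, $i$ its primary, and $\ell$ the node of $T\setminus i$ with the highest score, say $t$. Given these, $Z_i$ still has its original distribution.

Now draw $Z_k$, and make $k$ the primary with probability $d_i(a)/v_i(0)$. The resulting placement has law $\mu_a$. If $i$ remains primary, then $k$ displaces $\ell$ exactly when $Z_k<t$. If $k$ becomes primary, it displaces $\ell$ when $Z_i<t$, and displaces $i$ otherwise. The three terms of (5) are the probabilities of these three ways of displacing $j$ from $T$. ∎

For the plain placement, $v_i(a)=1/C$ and $d_i(a)=a/(CC')$. By (4), the part of (5) with $t<1/c_{\max}$ is then
$$\frac a{CC'}\int_0^{1/c_{\max}}p_j\,d\omega,\qquad p_j(t)=s+\big(sC'+c(T)-rc_j\big)t.\tag{6}$$
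Put $p=\sum_{j\in T}p_j=rs(1+C't)$. The key identity is
$$p/s-p_j=1+\big(C'-c(T)+rc_j\big)t\ \ge1.\tag{7}$$
So (6) is a codable flow, and it remains one if the upper limit is lowered. Since $c(T)\ge c_j$, we also have
$$(r+1)p_j-p\ge s+s\big(C'-(r+1)c_j\big)t.\tag{8}$$
The next lemma shows that calibration stays within the slack of these inequalities for every $T$, however unlikely $T$ is.

**Lemma 5.** For the calibrated placement, let $\rho=\partial\phi_a/\partial a$. For almost every $a$ and all $j\in T$,
$$0\le\frac{\rho(T)}{r+1}\le\rho(T,j)\le\frac{\rho(T)}{r-1}.\tag{9}$$
For $a'<a$, with both capacity vectors in $\mathcal C_{n_r}$, the codable flow $\int_{a'}^a\rho$ carries $\mu_a$ to $\mu_{a'}$.

*Proof.* Let $n=n_r$ and $w_i=-\partial v_i/\partial a$. Differentiating (5) gives
$$\rho(T,j)=\sum_{i\in T\setminus j}\int\big(v_it\,\mathbf 1_{\{at<1\}}+w_i(G_i-G_k)\big)\,d\omega_{ij}+w_j\sum_{\ell\in T\setminus j}\int(1-G_j)\,d\omega_{j\ell}.$$
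This does not involve $v_i(0)$. So if the vector with $c_k=0$ lies outside $\mathcal C_n$, we may define $\mu_0$ using any primary distribution on $V'$ with $v_i(0)\ge v_i(a')$. Lemma 4 still applies. In either case $\phi_a-\phi_{a'}=\int_{a'}^a\rho$ satisfies the equations for carrying $\mu_a$ to $\mu_{a'}$, and it remains to prove (9).

Scale so that $C=1$ at the point considered. For $t\le n$, (2) and (4) show that the total integrand with respect to $\omega$ is $p_j(t)+O(n^{11}\Delta)$. For $t>n$, it is $O(nt)$.

Let $y=c(V'\setminus T)$, so that $y\ge1-(r+1)/n\ge1/2$. The function $\Pi(t)e^{yt}$ is nonincreasing. Hence, for a Poisson variable $Y$ of mean $yn\ge n-r-1$,
$$\frac{\int_n^\infty t\,d\omega}{\omega([0,n])}\le\frac{\int_n^\infty t^{r-1}e^{-yt}dt}{\int_0^nt^{r-2}e^{-yt}dt}=\frac sy\cdot\frac{\mathbb P(Y\le s)}{\mathbb P(Y\ge s)}=O(n\Delta),$$
because the Chernoff bound gives $\mathbb P(Y\le s)\le\Delta$. It follows that
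$$\rho(T,j)=\int_0^n\big(p_j+O(n^{11}\Delta)\big)\,d\omega.$$
The right side of (8) is at least $1$, since $C'\ge1-1/n\ge(r+1)c_j$. By (7) and (8), both $\rho(T)/s-\rho(T,j)$ and $(r+1)\rho(T,j)-\rho(T)$ are at least $(1-O(n^{12}\Delta))\,\omega([0,n])\ge0$. Summing the first over $j$ gives $\rho(T)\ge0$. ∎

**Theorem 1.** Let $c'$ be obtained from $c$ by removing any one node. In each case below, the placement for $c$ can be rebalanced into the same placement for $c'$. Each lost bit is copied to one node, and nothing else moves. As $F\to\infty$:

(a) If $c$ and $c'$ are anchored, the plain placement has load $1/(r-1)$.

(b) If $c,c'\in\mathcal C_{n_r}$, the calibrated placement has load $1/(r-1)$.

(c) If $c\in\mathcal C_n$ with $n\ge r+2$, the plain placement has load at most $1/(r-1)+O(n^3\epsilon_n)$.

In (a) and (b) both databases are proportional. No database with replication factor $r$ admits a load below $1/(r-1)$.

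*Proof.* The expected storage of $k$ is $F|\phi_a|$.

In case (a), each $V'\setminus i$ contains $s$ nodes of capacity $c_{\max}$, so every $\omega_{ij}$ is supported on $[0,1/c_{\max}]$. Thus $\phi_a$ equals (6), which is codable. In case (b), $\phi_a$ is codable by Lemma 5. In both cases Lemma 3 gives the load, and Lemmas 1 and 2 give proportionality.

In case (c), take $C=1$. Apply Lemma 3 to the part of $\phi_a$ with $t\le n$, and send the rest uncoded. In the proof of Lemma 4, a displacement has conditional probability at most $at+a$, and $t\le\beta_k$. The uncoded part therefore has mass at most $2a\,\mathbb E[\beta_k;\beta_k>n]=O(an^3\epsilon_n)$. Finally, $|\phi_a|\ge u_k=a$.

The lower bound is proved in Appendix A. ∎

**Example 1.** Take $r=3$ and $c=(2,2,2,1,1)$, and remove node $5$. The shares change from $(\frac34,\frac34,\frac34,\frac38,\frac38)$ to $(\frac67,\frac67,\frac67,\frac37)$. Measure data in units of $F/448$, so that $168$ units are lost.

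By (6) and (7), each node of $T=\{1,2,3\}$ sends $17$ units. In each of the three groups containing node $4$, the large nodes send $4$ units each and node $4$ sends $3$. The total is $84$ units, half of what was lost. Each large node receives $34+2\cdot7=48$ units and node $4$ receives $3\cdot8=24$, as the new shares require.

## IV. Coded Data Rebalancing for Node Addition

To add a node, or to raise its capacity, we run a flow backwards. Suppose that $f$ carries $\mu$ to $\mu'$ and that the current law is $\mu'$.

**Algorithm 2** (transmission to node $k$)

1. Each bit stored on a set $T\not\ni k$ independently picks at most one node of $T$. It picks $j$ with probability $f(T,j)/\mu'(T)$.
2. The chosen node sends the bit to $k$ and deletes its own copy.

**Theorem 2.** In each case of Theorem 1, adding node $k$ turns the placement for $c'$ into the placement for $c$ with load $1$, and this is optimal.

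*Proof.* Since $f(T)\le\mu'(T)$, Algorithm 2 is well defined. It produces the law $\mu$ and sends $F|f|$ bits in expectation. For $f=\phi_a$, this is the expected storage of $k$. An empty node cannot decode more bits than are broadcast. ∎

After either operation the bits are still placed independently, with a law that depends only on the current capacities. Theorems 1 and 2 therefore apply at every step of any sequence that stays anchored, or stays in $\mathcal C_{n_r}$.

## V. Coded Data Rebalancing for General Data Skew

Let $x$ and $x'$ be the old and new shares. Define
$$\Psi=\max\Big\{\sum_iz_i(x_i'-x_i):\ 0\le z_i\le1,\ \sum_iz_ix_i'\le1\Big\}.$$
Clearly $0\le\Psi\le1$. By linear programming duality,
$$\Psi=\min_{0\le\lambda\le1}\Big\{1-\lambda+\sum_i(\lambda x_i'-x_i)^+\Big\}.\tag{10}$$

**Theorem 3.** For all $c,c'\in\mathcal C_{n_r}$,
$$\frac\Psi{14}\le L^*(c,c')\le\min\Big\{1,\ \frac r{r-1}\ln\frac1{1-\Psi}\Big\}\le3\Psi.$$

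*Proof.* By scaling, take $c=x$ and $c'=x'$, so that both have total $r$. When $c_k$ alone varies, proportionality and Lemma 5 give
$$\sum_T\rho(T)=\frac rC\Big(1-\frac{c_k}C\Big),\qquad\sum_{T\ni j}\rho(T,j)=\frac{rc_j}{C^2}.\tag{11}$$

*Achievability.* Broadcasting every bit once gives $L^*\le1$. Suppose $\Psi<1$, take an optimal $\lambda$ in (10), and put $D=\sum_i(\lambda x_i'-x_i)^+$. Note that $\lambda\ge1-\Psi>0$.

First raise the capacities one at a time to $\max(x_i,\lambda x_i')$, using Algorithm 2. Here $C\ge r$ and every $c_i<\theta_r$, so we stay in $\mathcal C_{n_r}$. By (11), the cost per file bit is at most $D$.

Next lower the capacities to $\lambda x'$, which has the same placement as $x'$. Since $\mathcal C_{n_r}$ is convex and open, finitely many single-coordinate decreases do this without leaving it. Apply Algorithm 1 to each. By (11), the cost is at most $\frac rs\int dC/C=\frac rs\ln\frac{r+D}{\lambda r}$.

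The total is at most
$$\frac rs\Big(D+\ln\frac1\lambda\Big)=\frac rs\Big(\Psi-(1-\lambda)+\ln\frac1\lambda\Big)\le\frac rs\ln\frac1{1-\Psi},$$
since the middle expression decreases in $\lambda$. The bound $3\Psi$ follows by treating $\Psi\le1/3$ and $\Psi>1/3$ separately.

*Converse.* Put $\Lambda=\sum_i(x_i'-x_i)^+$. At least $\Lambda F$ new copies are made in expectation, so (15) in Appendix A gives $L^*\ge\Lambda/(2r)$.

For a set $B$ of nodes, let $\pi_B(c)$ be the probability that a bit is stored somewhere in $B$. The nodes of $B$ can learn bits that none of them holds only from the broadcasts. Hence
$$L^*\ge\pi_B(x')-\pi_B(x).\tag{12}$$
Take an optimal $z$ in the definition of $\Psi$, supported on the nodes that grow. Put each node $i$ into $B$ independently with probability $z_i/4$. Then $\mathbb E\,x'(B)\le1/4$.

To estimate the right side of (12), first raise the growing coordinates from $x_i$ to $x_i'$ one at a time, and then lower the others. Throughout, $r\le C\le r+\Lambda$, and the vector stays in $\mathcal C_{n_r}$. Lowering a capacity outside $B$ cannot decrease $\pi_B$.

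While a node $k\in B$ is raised, $\pi_B$ grows at rate $\sum_{T\cap B=\emptyset}\rho(T)$. By (9), (11) and $n_r\ge8$, this is at least
$$\sum_T\rho(T)-(r+1)\sum_{j\in B\setminus k}\sum_{T\ni j}\rho(T,j)\ \ge\ \frac rC\Big(\frac78-\frac32x'(B\setminus k)\Big).$$
While a node $k\notin B$ is raised, (11) shows that $\pi_B$ falls at rate at most $x'(B)/r$. Averaged over $B$, the rate for node $k$ is thus at least $\frac rC\cdot\frac{z_k}8-\frac1{4r}$. Integrating, and using $r/C\ge1-\Lambda/r$, we obtain
$$L^*\ge\Big(1-\frac\Lambda r\Big)\frac\Psi8-\frac\Lambda{4r}\ge\frac\Psi8-\frac{3\Lambda}{8r}\ge\frac\Psi8-\frac34L^*.$$
This gives $L^*\ge\Psi/14$. ∎

**Example 2.** Start from equal shares. Multiply half of them by $1+\delta$ and the other half by $1-\delta$, keeping all below $\theta_r$. The nodes must acquire $r\delta F/2$ new copies. Yet $\Psi=\delta/(1+\delta)$, so asymptotically $\frac r{r-1}\ln(1+\delta)F$ broadcast bits suffice. If instead only one node grows, then $\Psi$ equals its growth, and coding cannot help.

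## VI. A Limit on the Capacities

In this section the database need not be decentralized. The schemes may use any codes and may depend on all earlier removals, but not on later ones.

**Theorem 4.** Fix $\theta>12/13$. For every sufficiently large $r$ there is a capacity vector with the following property. Start from any proportional database with replication factor $r$, and use any schemes that restore this factor after each removal. Then some sequence of removals keeps all shares below $\theta$ and contains a step whose load does not tend to $1/(r-1)$ as $F\to\infty$.

*Proof.* Put $q=\lfloor r/2\rfloor$, and choose a rational $\kappa>4$ with $1+1/(3\kappa)>1/\theta$. Take $s$ *large* nodes of capacity $1$. Add $\kappa\nu_0$ equal *small* nodes of total capacity $s(r-q)/(r+q)=(1/3+o(1))r$, where $\nu_0$ is large in terms of $r$. We remove small nodes until $\nu_0$ remain. For large $r$, all shares stay below $\theta$.

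Suppose that every step of every such sequence has load tending to $1/s$. There are finitely many sequences. We may therefore pass to a subsequence of $F$ along which all expected fractions of stored and moved bits converge. By Claim 1 in Appendix A, consecutive limiting laws are connected by codable flows.

Let $b(S)\le s$ be the number of large nodes in $S$. Define
$$g(b)=\prod_{l=0}^{q-1}\frac{(b-l)^+}{r-b+q-l},\qquad\Phi=\sum_S\mu(S)\,g(b(S)).$$
On $[0,r]$, $g$ is a product of nonnegative, nondecreasing convex functions, so it has these properties too. Initially the mean of $b(S)$ is $(r+q)/2$, where $g=1$. Thus $\Phi\ge1$ initially, by Jensen's inequality. At all times $\Phi\le g(r)=\binom rq\le2^r$.

Put $\psi(b)=g(b)/(r-b)$. We claim that removing a small node $k$ increases $\Phi$ by at least
$$(q-1)\sum_{S\ni k}\mu(S)\,\psi(b(S)).\tag{13}$$
By (3), a codable flow is a nonnegative combination of elementary flows, one for each pair $(T,\ell)$. The elementary flow moves unit mass from $(T\setminus j)\cup k$ to $T$ for every $j\in T\setminus\ell$. All the mass on sets containing $k$ is moved, so it suffices to compare the two sides for one elementary flow.

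Let $b=b(T)$. If $b<q$, both sides vanish. Otherwise put $m=r-b+1+q$, so that
$$g(b-1)=g(b)\,\frac{(b-q)(r-b+1)}{bm}.$$
At least $b-1$ of the receivers are large. So $\Phi$ increases by at least
$$(b-1)\big(g(b)-g(b-1)\big)=\frac{q(b-1)}b\cdot\frac{(r+1)g(b)}m.$$
The sum of $\psi$ over the source sets is at most
$$b\,\psi(b-1)+(r-b)\,\psi(b)=\frac{(r+1)g(b)}m.$$
Since $q(b-1)/b\ge q-1$, this proves (13).

A set $S$ contains $r-b(S)$ small nodes, so the sum of (13) over all small $k$ is $(q-1)\Phi$. When $\nu$ small nodes remain, some removal therefore multiplies $\Phi$ by at least $1+(q-1)/\nu$. Choosing such a removal each time gives
$$2^r\ge\prod_{\nu=\nu_0+1}^{\kappa\nu_0}\Big(1+\frac{q-1}\nu\Big).$$
As $\nu_0\to\infty$, the product tends to $\kappa^{q-1}$. This exceeds $2^r$ for large $r$ because $\kappa>4$, a contradiction. ∎

This cluster has exactly $r-1$ nodes of the largest capacity. So, for large $r$, the number $r$ in the definition of an anchored vector cannot be lowered in Theorem 1(a). The largest bound on the shares that permits exact optimality lies asymptotically between $1/2$ and $12/13$. We leave its value open.

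## Appendix A: Converse for Node Removal

Condition on the placements and on all other random choices. Let $U$ be the set of online nodes and $X$ the sequence of broadcasts, of total length $L$. For a bit $b$, let $P_b$ be the set of nodes that acquire it. Let $T_b$ be $P_b$ together with the online nodes that already hold it. Sums below run over the bits with $P_b\ne\emptyset$.

For $B\subseteq U$, let $Y_B$ consist of all bits held, before or after rebalancing, by nodes of $U\setminus B$. Define
$$h(B)=H(X\mid Y_B),\qquad A(B)=\sum_{b:\,T_b\subseteq B}\frac{|P_b|}{|T_b|-1}.$$
Let $m(B,j)$ count the bits with $j\in P_b$ and $T_b\subseteq B$. Node $j\in B$ decodes its new bits from $X$ and its storage $D_j$, so
$$H(X\mid D_j,Y_B)=m(B,j)+h(B\setminus j).\tag{14}$$

Expand $h(B)$ by the chain rule over the broadcasts. Only senders in $B$ contribute. Conditioning on $D_j$ removes the terms sent by $j$ and increases no other term. Summing (14) over $j\in B$ thus gives
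$$(|B|-1)\,h(B)\ge\sum_{j\in B}\big(m(B,j)+h(B\setminus j)\big).$$
Counting bit by bit shows that $A$ satisfies the same relation with equality. Hence $\xi=h-A$ satisfies $(|B|-1)\xi(B)\ge\sum_{j\in B}\xi(B\setminus j)$. Also $\xi\ge0$ on singletons. By induction, $0\le\xi(B)\le|U|!\,\xi(U)$ for all nonempty $B$. In particular,
$$L\ge h(U)=\sum_b\frac{|P_b|}{|T_b|-1}+\xi(U),\qquad\xi(U)\ge0.\tag{15}$$

Suppose node $k$ has been removed. Each lost bit contributes $|P_b|/(|P_b|+r-2)\ge1/s$ to the sum. Thus $L\ge|D_k|/s$, which is the lower bound in Theorem 1.

**Claim 1.** Let $r\ge3$ and $E=L-|D_k|/s$. All but $O_K(E)$ of the bits whose set of nodes changes are lost bits with a single receiver. For an $r$-set $T$, the number moving from $(T\setminus j)\cup k$ to $T$ is $m(T,j)$, and
$$m(T,j)\le\frac1s\sum_{\ell\in T}m(T,\ell)+O_K(E).$$

*Proof.* In (15), a lost bit with several receivers contributes at least $2/r>1/s$. A moved bit that was not lost contributes at least $1/r$. This proves the first statement and gives $\xi(U)\le E$.

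Only lost bits with one receiver have $|T_b|\le r$, which identifies $m(T,j)$. By (14), $m(T,j)\le h(T)=A(T)+\xi(T)$. Finally, $A(T)=\sum_\ell m(T,\ell)/s$ and $\xi(T)\le K!\,E$. ∎

## Appendix B: Moments of the $r$-th Lowest Score

Let $n\ge r+2$, $c\in\mathcal C_n$ and $C=1$. Delete at most two nodes, and let $\beta$ be the $r$-th lowest remaining score. We show that
$$\mathbb E\beta^2=O(n^4),\qquad\mathbb E[\beta^2;\beta>n]=O(n^4\epsilon_n).\tag{16}$$
The second bound implies $\mathbb E[\beta;\beta>n]=O(n^3\epsilon_n)$.

The number of remaining scores in $[0,n]$ is a sum of independent indicators, with mean between $n-2$ and $n$. The Chernoff bound gives $\mathbb P(\beta>n)\le\epsilon_n$.

Now reveal the scores in increasing order. Until $r$ of them have appeared, the unrevealed nodes have total capacity at least $1-(r+1)/n\ge1/n$. Given $Z_i>t$, the variable $Z_i-t$ is uniform on an interval of length at most $1/c_i$. It is therefore stochastically smaller than an exponential variable of rate $c_i$. So each waiting time is conditionally dominated by an exponential variable of mean $n$.

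Both $\beta$, and $\beta-n$ given $\beta>n$, are thus dominated by a sum of $r$ independent such variables. This sum has second moment $r(r+1)n^2\le n^4$, which proves (16).

## Appendix C: Proof of Lemma 2

Let $n=n_r$, and note that $\epsilon_n\le\Delta$. We seek $u_j=c_j(1+\eta_j)/C$. The equations for $\eta$ are invariant under scaling, so we estimate them at $C=1$. Norms are $\ell_\infty$ norms and the induced operator norms.

*The linear system.* Let $R=\operatorname{low}(V)$, let $J$ be the node with the $r$-th lowest score, and put $y_j=\mathbb P(j\in R)$. Then $N=R\cup I$ if $I\notin R$, and $N=R\cup J$ otherwise. So
$$\mathbb P(j\in N)=y_j+u_j(1-y_j)+\sum_iu_i\,\mathbb P(i\in R,\ J=j).$$
At $\eta=0$ this equals $c_j(r-e_j)$, by Lemma 1. It equals $rc_j$ exactly when
$$c_j\eta_j(1-y_j)+\sum_ic_i\eta_i\,\mathbb P(i\in R,\ J=j)=c_je_j.\tag{17}$$
Summing over $j$ gives $\sum_jc_j\eta_j=0$, so any solution has $\sum_ju_j=1$.

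Let $\alpha_j$ and $\beta_j$ be the $s$-th and $r$-th lowest scores in $V\setminus j$, and put $\zeta_j=\min(\beta_j,1/c_j)-\min(\alpha_j,1/c_j)$. Given the other scores, the event $J=j$ has probability $c_j\zeta_j$. Hence (17) reads $\eta+M\eta=e$, where
$$(M\eta)_j=\mathbb E\Big[-G_j(\alpha_j)\,\eta_j+\zeta_j\sum_{i\in\operatorname{low}(V\setminus j)}c_i\eta_i\Big].\tag{18}$$

*Invertibility.* For $m\in\{s,r\}$, let $\tau$ be the $m$-th lowest score in $V\setminus j$, and $\tau^{(i)}\ge\tau$ the $m$-th lowest in $V\setminus\{i,j\}$. Counting the $m$ lowest nodes of $V\setminus j$ gives
$$m=\sum_{i\ne j}\mathbb E\,G_i(\tau^{(i)})\ge(1-1/n)\,\mathbb E\min(n,\tau).\tag{19}$$
With (16), this yields $y_j\le c_j\mathbb E\alpha_j\le s/(n-1)+O(n^3\Delta)$.

Every score has a constant density on $[0,n]$. So, given the set of the $r$ lowest nodes and given $Z_J\le n$, all orders of these nodes are equally likely. By (19),
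$$\mathbb P(J=j,\ Z_j\le n)\le\frac1r\,\mathbb P\big(Z_j\le\min(n,\beta_j)\big)\le\frac{c_jn}{n-1}.$$
Also $\mathbb P(J=j,\ Z_j>n)\le c_j\mathbb E[\beta_j;\beta_j>n]$. Thus $\mathbb E\zeta_j\le n/(n-1)+O(n^3\Delta)$.

Any $s$ nodes have total capacity at most $s/n$, and $2s\le n-6$. Therefore
$$\|M\|\le\frac{2s}{n-1}+O(n^3\Delta)\le1-\frac1n.$$
The system has a unique solution, with $\|\eta\|\le n\|e\|=O(n^4\Delta)$. In particular, $u$ is a probability distribution.

*Dependence on $c_k$.* We show that $M$ and $e$ are Lipschitz in $c_k$, with
$$\|\partial_kM\|=O(n^4),\qquad\|\partial_ke\|=O(n^4\Delta).\tag{20}$$

Consider a row $j\ne k$. Condition on the scores in $V\setminus\{j,k\}$, and let $\beta$ be the $r$-th lowest of them. The integrands in (1) and (18) depend on $Z_k$ only through $\min(Z_k,\beta)$. The law of this variable is $\beta$-Lipschitz in $c_k$ in total variation. The total integrand is bounded by $\beta\mathbf 1_{\{\beta>n\}}$ in (1), and by $2\beta\|\eta\|$ in (18). Their explicit derivatives in $c_k$ are bounded by $\beta\mathbf 1_{\{\beta>n\}}$ and $\beta\|\eta\|$. So (16) gives (20) for this row.

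In row $k$, the scores involved do not depend on $c_k$. The capacity enters only through $G_k(t)$ and $\min(t,1/c_k)$, with $t\le\beta_k$. Their derivatives are bounded by $t$ and $t^2\mathbf 1_{\{t>n\}}$, and only the second occurs in (1). Again (16) gives (20).

These formulas and bounds extend continuously to $c_k=0$, with $1/0=\infty$. There column $k$ of $M$ vanishes, and the other rows form the system for $V\setminus k$. So $\eta$ is Lipschitz up to $c_k=0$, where it agrees with the solution for the smaller cluster. Finally,
$$\|\partial_k\eta\|\le n\big(\|\partial_ke\|+\|\partial_kM\|\,\|\eta\|\big)=O(n^9\Delta).$$
Since $v_j=(1+\eta_j)/C$, this proves (2). ∎
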